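\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\id}{\mathbf 1}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dn}{\downarrow}

\title{Randomized Gradient Descents in Gapped Phases:\\
Polynomial-Time Convergence to Ground States\\ from Every Initial State}
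\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that randomly projected Riemannian gradient descent prepares the ground states
of a large class of many-body Hamiltonians in polynomial time.
The class consists of the finite-range lattice Hamiltonians, in any dimension, whose ground
state is short-range entangled and whose gap is stable under weak quasi-local perturbations.
Weak coupling, translation invariance and frustration-freeness are not assumed.
The descent may start from any state, and it is given neither an adiabatic path nor a circuit
for the ground state.
It uses one resettable ancilla and one measurement shot per step.
Its random directions are Pauli strings of constant range, conjugated by the time evolution
of the Hamiltonian.
The proof shows that the energy landscape has no false minima with respect to these
directions, and that shot noise carries the iteration across all saddle points.
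We also obtain an explicit Lindbladian that cools every Hamiltonian of the class to its
ground state in logarithmic time.
In dimension two, stability cannot be replaced by a spectral gap unless
$\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The trace function $U\mapsto\tr(AU\rho U^*)$ on the unitary group is a classical test case
of Riemannian optimization. It is not convex, yet all its local minima are global, and its
gradient flow solves eigenvalue problems; see \citet{Brockett91} and the monograph of
\citet{HM94}. \citet{SGDH10} developed this viewpoint for quantum dynamics.
It gained new relevance with variational \citep{Peruzzo14} and adaptive \citep{Grimsley19}
quantum algorithms, in which $A$ is a many-body Hamiltonian and $U$ is a quantum circuit.

A quantum computer cannot afford the full gradient, which lives in a space of exponential
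dimension. \citet{WK23} therefore projected it onto a small fixed subspace, at the price of
artificial minima. \citet{MEA23} projected it onto one random direction per step, and
\citet{MADS24} studied the almost sure convergence of this scheme for directions drawn from
the Haar measure or from a unitary $2$-design. Each step is then efficient, but the
directional derivatives are typically exponentially small. This is the barren plateau of
\citet{McClean18}. In their outlook, \citet{MADS24} suggest that a distribution of directions
adapted to the problem might avoid the plateau and still converge to the global minimum.
Later work has retained one of the two obstacles: as \citet{Pervez25} explain, either the
circuits grow exponentially or the guarantee is lost. Other convergence results rely on warm
starts along an adiabatic path \citep{Zunkovic26}, or take a Polyak--\L{}ojasiewicz
inequality as a hypothesis \citep{Yao26}.

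A parallel line of research admits dissipative steps. \citet{CHPZ25} showed that a local
minimum with respect to thermal perturbations can be found efficiently, and they constructed
special Hamiltonians for which every such minimum is global. \citet{ZT25} reach local minima
by an adaptive circuit with ancillas, using measured gradients and Hessians.
\citet{DCL24} introduced Lindbladians whose jump operators can only lower the energy, and
\citet{Zhan25} bounded their mixing time for quasi-free and for weakly interacting systems.
These results leave open whether a local method reaches the ground state throughout a gapped
phase. If a circuit or a gapped path leading to the ground state is \emph{known}, the state is
easy to prepare, also by dissipation \citep{Kraus08,CPG19}. Without that knowledge, gapped
chains can be solved classically \citep{LVV15}, and local expectation values can be computed
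in the translation-invariant trivial phase \citep{Huang20}.

In this paper we give a distribution of directions for which randomized gradient descent
reaches the ground state of \emph{every} stably gapped, short-range entangled lattice
Hamiltonian in polynomially many steps. The directions still have the form $U_gH_sU_g^*$ used
by \citet{MADS24}. The seed $H_s$ is now a short Pauli string coupled to one ancilla, and the
$2$-design is replaced by the group $e^{iA\tau}$. The initial state is arbitrary: it may be
orthogonal to the ground state, or maximally mixed. To our knowledge, no polynomial-time
algorithm of any kind was known that prepares these ground states from the Hamiltonian alone
in dimension two or higher.

\subsubsection*{Structure and Main Results}

Sec.~\ref{sec:landscape} introduces the class of Hamiltonians
(Assumption~\ref{ass:main}) and studies their energy landscapes.
Sec.~\ref{sec:algorithm} defines the algorithm and proves its convergence.
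There are three main results.
\begin{enumerate}[(i)]
\item \emph{There are no false minima} (Thm.~\ref{thm:cooling}). The energy-lowering parts of
Pauli strings of constant range remove energy from any state at a rate proportional to its
excess energy.
\item \emph{Shot noise suffices to escape saddle points} (Lem.~\ref{lem:escape}). No Hessian
is measured and no perturbation is added.
\item \emph{The descent converges in polynomial time from every initial state}
(Thm.~\ref{thm:main}). On $n$ sites it comes within $\varepsilon$ of the total ground-state
energy after $\mathrm{poly}(n/\varepsilon)$ steps.
\end{enumerate}
Thm.~\ref{thm:main} also treats plain random Pauli rotations, which need no Hamiltonian
simulation. For these the bound is polynomial if the ground state has a constant-depth
circuit, and quasi-polynomial if it is reached by a gapped path.
Sec.~\ref{sec:application} derives a polynomial-time preparation algorithm and logarithmic
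mixing of an explicit Lindbladian, and shows that the stability hypothesis cannot simply be
dropped. Standard locality estimates are collected in the Appendix.

\section{Lattice Hamiltonians and Their Energy Landscapes}\label{sec:landscape}

\subsection{Basic Concepts}

Let $\Lambda$ be a discrete torus of dimension $D$ with $n$ sites and equal sides, equipped
with the maximum distance $d$. The ball $B(x,r)$ contains
$\vol(r)=\min\{2r+1,n^{1/D}\}^D$ sites; for $r<0$ it is empty and $\vol(r)=0$.
Each site carries $q$ qubits, and $\mc P(x,r)$ is the set of Pauli strings supported in
$B(x,r)$. We consider Hamiltonians
\[
A=\sum_{x\in\Lambda}A_x,\qquad A_x=A_x^*,\quad\|A_x\|\le1,\quad
A_x\text{ supported in }B(x,R).
\]
Open boundaries are included by padding with decoupled qubits.
Let $E_0$ be the lowest eigenvalue of $A$, let $\Omega$ be a normalized ground state, and put
$\bar A=A-E_0$. The \emph{excess energy} is $\mc E(\rho)=\tr(\bar A\rho)$ for a density
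matrix, and $\mc E(\psi)=\langle\psi,\bar A\psi\rangle$ for a vector of any norm.

Write $O(\tau)=e^{iA\tau}Oe^{-iA\tau}$. For a Schwartz function $\varphi$ set
$O^\varphi=\int\varphi(\tau)O(\tau)\,d\tau$ and
$\hat\varphi(\omega)=\int\varphi(\tau)e^{i\omega\tau}d\tau$. If $\psi_E$ and $\psi_{E'}$ are
eigenvectors of $A$ with eigenvalues $E$ and $E'$, then
\begin{equation}\label{eq:filter}
\langle\psi_{E'},O^\varphi\psi_E\rangle=\hat\varphi(E'-E)\,\langle\psi_{E'},O\psi_E\rangle .
\end{equation}
A jump operator $L$ changes the energy at the rate given by
\[
\mc D_L(A)=L^*AL-\tfrac12(L^*LA+AL^*L)=\re\big(L^*[A,L]\big),
\]
where $\re X=(X+X^*)/2$. Note that
\begin{equation}\label{eq:D-lipschitz}
\|\mc D_L(A)-\mc D_{L'}(A)\|\le2n\,(\|L\|+\|L'\|)\,\|L-L'\|.
\end{equation}

\begin{definition}
A \emph{decay function} is a non-increasing $f:\mathbb N_0\to[0,\infty)$ with
$\sup_r r^kf(r)<\infty$ for every $k$. An operator $O$ is \emph{$f$-localized at $x$} if
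$\|O\|\le f(0)$ and, for every $r$, it lies within distance $f(r)$ of an operator supported in
$B(x,r)$. A unitary $V$ is \emph{$f$-local} if $VPV^*$ and $V^*PV$ are $f$-localized at $x$
whenever $P$ is a Pauli string on the single site $x$.
\end{definition}

\subsection{Stable Short-Range Entangled Hamiltonians}

For $Y\subseteq\Lambda$ let $\Pi_Y=\id-\ket{0}\bra{0}_Y$ be the projector onto the states that
are orthogonal to the all-zero state on $Y$. We write $\Pi_x$ for $\Pi_{\{x\}}$.

\begin{assumption}\label{ass:main}
There are $q'\ge0$, a decay function $f$ and $\lambda>0$ with the following properties.
\begin{enumerate}[(a)]
\item \emph{Short-range entanglement.} There are a unit vector $\Omega'$ of $q'$ auxiliary
qubits per site and an $f$-local unitary $V$ on the enlarged system such that
$\hat\Omega:=\Omega\otimes\Omega'=V\ket{0}$.
\item \emph{Stability.} Put $\hat N=\sum_xV\Pi_xV^*$, and let
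$N=\bra{\Omega'}\hat N\ket{\Omega'}$ be its partial expectation value. Then $\Omega$ is a
ground state of $A-\lambda N$. Since $N\Omega=0$, this means
\begin{equation}\label{eq:stable}
\bar A\ge\lambda N .
\end{equation}
\end{enumerate}
\end{assumption}

We call $(D,q,q',R,f,\lambda)$ the \emph{data}. Throughout, $c$ and $C$ denote positive
constants that depend only on the data and may change from line to line. The objects $V$,
$\Omega'$ and $N$ occur only in the proofs, and the algorithm does not know them.
Operators on the system are extended by the identity to the auxiliary qubits.
Since $\sum_x\Pi_x\ge\Pi_\Lambda$, inequality \eqref{eq:stable} implies
\begin{equation}\label{eq:gap}
\bar A\ge\lambda\,(\id-\ket\Omega\bra\Omega).
\end{equation}

Part (a) says that $\Omega$ is invertible in the sense of Kitaev; see \citet{KSY21}.
It holds with $q'=0$ if $\Omega$ has a geometrically local circuit of constant depth, and then
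$f$ has bounded support. It also holds if a smooth path of uniformly gapped finite-range
Hamiltonians with unique ground states joins $A$ to a decoupled Hamiltonian. In that case
$f(r)\le C_\beta e^{-r^\beta}$ for every $\beta<1$ \citep{HW05,BMNS12}.
Part (b) is automatic in the interior of a gapped phase, in the following sense.

\begin{lemma}\label{lem:interior}
Suppose that (a) holds, and that $A+\sum_xW_x$ has a non-degenerate ground state whenever each
$W_x$ is Hermitian and $2\lambda f$-localized at $x$. Then (b) holds.
\end{lemma}

\begin{proof}
The Pauli coefficients of $\Pi_x$ have absolute sum at most $2$. A partial expectation value
increases neither norms nor supports. Hence $N$ is a sum of $2f$-localized terms, one per
site, and the lowest eigenvalue of $A-sN$ is simple for all $s\in[0,\lambda]$. The number
$E_0$ is an eigenvalue for all $s$, with eigenvector $\Omega$. The set of $s\in[0,\lambda]$
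for which it is the lowest one contains $0$, is closed, and is open by simplicity.
\end{proof}

\begin{remark}
Stability of this kind is known for gapped frustration-free Hamiltonians with a unique ground
state that satisfy the local indistinguishability and local gap conditions of \citet{MZ13},
and hence for their small perturbations. The assumption allows for metastable states. For
example, an Ising ferromagnet in an arbitrarily weak longitudinal field $h>0$ satisfies it
with $V=\id$ and $\lambda$ proportional to $h$, although for $D\ge2$ and small $h$ the false
vacuum is stable against all flips of a few spins.
\end{remark}

\subsection{Relative Bounds}

Local operators that annihilate the ground state are controlled by the excess energy.
Estimates of this type underlie the stability proofs of \citet{BH11} and \citet{MZ13}.
We freely use that localization is preserved by the usual operations
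(Lem.~\ref{lem:locality}).

Let $\mc R_Y(O)=\bra{0}O\ket{0}_Y\otimes\id_Y$ be the map that resets the region $Y$, in the
Heisenberg picture. It is a contraction, preserves hermiticity, does not enlarge supports, and
fixes operators supported outside $Y$. Moreover, $O\ket0=0$ implies $\mc R_Y(O)\ket0=0$.
If $O$ is Hermitian, supported in $Y$, and annihilates $\ket0$, then $O=\Pi_YO\Pi_Y$, and so
\begin{equation}\label{eq:elementary}
O\le\|O\|\sum_{y\in Y}\Pi_y .
\end{equation}

\begin{lemma}\label{lem:decomposition}
Let $O$ be Hermitian and $f'$-localized at $x$, with $O\hat\Omega=0$. Then
$V^*OV=\sum_{r\ge0}O_r$, where $O_r$ is Hermitian, is supported in $B(x,r)$, annihilates
$\ket0$, and satisfies $\|O_r\|\le\min\{a(r),2\|O\|\}$. The decay function $a$ depends only on
$f'$ and the data.
\end{lemma}

\begin{proof}
The operator $O'=V^*OV$ annihilates $\ket0$ and is $f''$-localized at $x$ for a suitable
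$f''$. Let $O'_r=\mc R_{\Lambda\setminus B(x,r)}(O')$. Then $O'_{-1}=0$,
$\|O'_r\|\le\|O\|$, and $\|O'-O'_r\|\le2f''(r)$ for $r\ge0$. Take $O_r=O'_r-O'_{r-1}$.
\end{proof}

\begin{corollary}\label{cor:relative}
For each $x$ let $F_x$ be $f'$-localized at $x$, with $F_x\hat\Omega=0$. Then
\[
\sum_x\|F_x(\psi\otimes\Omega')\|^2\le C'\,\mc E(\psi)\qquad\text{for all }\psi .
\]
The constant $C'$ depends only on $f'$, the data and $\max_x\|F_x\|$. For fixed $f'$ it tends
to zero with $\max_x\|F_x\|$.
\end{corollary}

\begin{proof}
Apply Lem.~\ref{lem:decomposition} and \eqref{eq:elementary} to $F_x^*F_x$. This gives
\[
\sum_xF_x^*F_x\le\Big(\sum_{r\ge0}(2r+1)^D\min\{a(r),2\max_x\|F_x\|^2\}\Big)\hat N .
\]
Now use \eqref{eq:stable}. The last claim follows by dominated convergence.
\end{proof}

\subsection{Directions of Descent (I): Resetting a Block}

Suppose that we knew $V$ and could reset a large block in the frame it defines. This would
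remove the energy inside the block and create some at its surface. We show that the gain
outweighs the loss for blocks of constant size, even when the excitations are very dilute.
The comparison of volume and surface is familiar from classical block dynamics
\citep{Martinelli99}.

\begin{proposition}\label{prop:reset}
There are a constant $\ell$ and operators $L_{z,b}$ on the enlarged system, with $z\in\Lambda$
and $b$ in a set of size at most $C$, such that $\|L_{z,b}\|\le1$, $L_{z,b}\hat\Omega=0$, and
$L_{z,b}$ is localized at $z$ with decay function $f_1(r)=Cf(\max\{r-\ell,0\})$. For every
vector $\Psi=\psi\otimes\Omega'$ they satisfy
\begin{equation}\label{eq:reset}
\sum_{z,b}\langle\Psi,\mc D_{L_{z,b}}(A)\Psi\rangle\le-\tfrac12\,\mc E(\psi).
\end{equation}
\end{proposition}

\begin{proof}
We start with a decomposition due to \citet[App.~D]{Kitaev06}. Choose a real Schwartz function
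$\varphi_0$ with $\hat\varphi_0(0)=1$ and with $\hat\varphi_0$ supported in
$(-\lambda,\lambda)$. Put $h_x=A_x^{\varphi_0}-\langle\Omega,A_x\Omega\rangle$. By
\eqref{eq:filter} and \eqref{eq:gap} we have $h_x\Omega=0$ and $\sum_xh_x=\bar A$. Thus
Lem.~\ref{lem:decomposition} gives
\[
A':=V^*\bar AV=\sum_x\sum_{r\ge0}h_{x,r},\qquad\|h_{x,r}\|\le a(r),
\]
with Hermitian terms $h_{x,r}$ that are supported in $B(x,r)$ and annihilate $\ket0$.

Fix an integer $\ell\ge1$ and one term $h=h_{x,r}$. If $d(z,x)\le\ell-r$, then
$\mc R_{B(z,\ell)}(h)=0$. If $d(z,x)>\ell+r$, then $\mc R_{B(z,\ell)}(h)=h$. Therefore
\begin{gather*}
\sum_z\big(\mc R_{B(z,\ell)}(h)-h\big)=-\vol(\ell)\,h+h',\\
h'=\sum_{z:\ \ell-r<d(z,x)\le\ell+r}\big(\mc R_{B(z,\ell)}(h)-\id_{\{d(z,x)>\ell\}}\,h\big).
\end{gather*}
The operator $h'$ is Hermitian, is supported in $B(x,r)$, and annihilates $\ket0$. The number
of its terms is
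\[
\vol(\ell+r)-\vol(\ell-r)\le\vol(\ell)\Big[\big(1+\tfrac r\ell\big)^D
-\max\big\{1-\tfrac r\ell,0\big\}^D\Big]\le\vol(\ell)\,\frac{2^Dr^D}{\ell},
\]
and each term has norm at most $2a(r)$. Applying \eqref{eq:elementary} to $h'$ and summing
over $x$ and $r$, we obtain
\begin{equation}\label{eq:volume-surface}
\sum_z\big(\mc R_{B(z,\ell)}(A')-A'\big)\le-\vol(\ell)\Big(A'-\frac{C_0}{\ell}\sum_y\Pi_y\Big),
\end{equation}
where $C_0=2^{D+1}\sum_ra(r)\,r^D(2r+1)^D$ does not depend on $\ell$. Choose
$\ell\ge2C_0/\lambda$. By \eqref{eq:stable}, the expectation value of the right-hand side in
the vector $V^*\Psi$ is at most $-\mc E(\psi)/2$.

It remains to write the left-hand side in terms of jump operators. With $X=B(z,\ell)$, the
map $\mc R_X$ has the Kraus operators $\ket0\bra b_X$, where $b$ runs over the bit strings on
$X$. Hence $\mc R_X(A')-A'=\sum_b\mc D_{\ket0\bra b_X}(A')$. For a projector $\Pi$ one has
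$\mc D_{\id-\Pi}=\mc D_\Pi$, so we may replace $\ket0\bra0_X$ by $\Pi_X$. Put
$L_{z,0}=V\Pi_XV^*$ and $L_{z,b}=V\ket0\bra b_XV^*$ for $b\ne0$. These operators annihilate
$\hat\Omega$, and \eqref{eq:reset} follows. Each of them is a bounded linear combination of
boundedly many products of operators $VPV^*$, with $P$ a Pauli string on a single site of $X$.
This gives the decay function $f_1$.
\end{proof}

\subsection{Directions of Descent (II): Time-Evolved Pauli Strings}

The operators $L_{z,b}$ depend on the unknown unitary $V$. Cutting off their tails at a
constant distance would heat the system at a rate proportional to $n$. We avoid this by
keeping only the energy-lowering part of the truncated operators. Every error term then
annihilates the ground state, and so it is proportional to the excess energy instead of the
volume. Filtered jump operators of this form were introduced by \citet{DCL24}.

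\begin{theorem}\label{thm:cooling}
Let $A$ satisfy Assumption~\ref{ass:main}. There are a radius $r_0$, a constant $c>0$, a
Schwartz function $\varphi$ with $\hat\varphi$ supported in $(-\infty,0)$, and a Schwartz
probability density $\nu$, all depending only on the data, such that the operators
$P^\dn:=P^\varphi$ satisfy
\begin{equation}\label{eq:cooling}
\sum_{z\in\Lambda}\ \sum_{P\in\mc P(z,r_0)}\int\nu(\tau)\,\mc D_{P^\dn(\tau)}(A)\,d\tau
\ \le\ -c\,(A-E_0).
\end{equation}
\end{theorem}

\begin{proof}
We first consider a vector $\psi$ whose spectral support with respect to $A$ lies in a window
$[E-s,E+s]$. The width $s\in(0,1]$ will be the last constant to be fixed. Put
$\psi'=(A-E)\psi$, $\Psi=\psi\otimes\Omega'$, $\Psi'=\psi'\otimes\Omega'$ and
$\mc E=\mc E(\psi)$. Since $\bar A\ge0$ commutes with $A$, we have
$\mc E(\psi')\le s^2\mc E$. Sums over $L$ run over the operators $L_{z,b}$ of
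Prop.~\ref{prop:reset}.

\smallskip\noindent\emph{Step 1: The resets often lower the energy by a definite amount.}
Both $L$ and $[A,L]$ annihilate $\hat\Omega$. By Cor.~\ref{cor:relative} there is a constant
$C_1\ge1$ with
\[
\sum_L\|L\Psi\|^2\le C_1\mc E,\qquad\sum_L\|[A,L]\Psi\|^2\le C_1\mc E,\qquad
\sum_L\|L\Psi'\|^2\le C_1s^2\mc E .
\]
Put $\omega_0=1/(8C_1)$ and $\omega_1=32C_1$, and require $s\le\omega_0/8$. Define a positive
measure on $\mathbb R$ by $\mu(I)=\sum_L\|\id_I(A-E)L\Psi\|^2$, where $\id_I(A-E)$ is the
spectral projector. From $(A-E)L\Psi=[A,L]\Psi+L\Psi'$, from \eqref{eq:reset} and from the
Cauchy--Schwarz inequality we get
\[
\mu(\mathbb R)\le C_1\mc E,\qquad\int\omega^2d\mu\le4C_1\mc E,\qquad
\int\omega\,d\mu\le-\tfrac12\mc E+C_1s\,\mc E\le-\tfrac38\mc E .
\]
Let $I=[-\omega_1,-\omega_0]$. Every real $\omega$ satisfies
$-\omega\le\omega_0+\omega^2/\omega_1+\omega_1\id_I(\omega)$. Integration gives
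$\frac38\mc E\le\frac18\mc E+\frac18\mc E+\omega_1\mu(I)$, that is,
$\mu(I)\ge\mc E/(8\omega_1)$.

Choose $\varphi$ such that $\hat\varphi$ is smooth, equals $1$ on
$[-\omega_1-1,-\omega_0/2]$, and is supported in $[-\omega_1-2,-\omega_0/4]$. Write
$O^\dn=O^\varphi$. By \eqref{eq:filter}, every operator $O$ satisfies
\[
O^\dn\hat\Omega=0\qquad\text{and}\qquad\id_I(A-E)\,O\Psi=\id_I(A-E)\,O^\dn\Psi .
\]
Consequently
\begin{equation}\label{eq:step1}
\sum_L\|L^\dn\Psi\|^2\ge\mu(I)\ge\frac{\mc E}{8\omega_1}.
\end{equation}

\smallskip\noindent\emph{Step 2: Truncation to a constant range.}
For $L=L_{z,b}$ let $\tilde L=\mc T_{z,r}(L)$ be its truncation to $B(z,r)$, as defined in the
Appendix. The difference $L-\tilde L$ has norm at most $2f_1(r)$ and is $2f_1$-localized at
$z$. Thus $(L-\tilde L)^\dn$ is localized at $z$ with a decay function that does not depend on
$r$. It annihilates $\hat\Omega$, and its norm tends to zero as $r\to\infty$. By
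Cor.~\ref{cor:relative} we can fix $r=r_0$, depending only on the data, such that
$\sum_L\|(L-\tilde L)^\dn\Psi\|^2\le\mc E/(32\omega_1)$. The triangle inequality and
\eqref{eq:step1} then give $\sum_L\|\tilde L^\dn\Psi\|^2\ge\mc E/(32\omega_1)$.

Expand $\tilde L=\sum_{P\in\mc P(z,r_0)}P\otimes Y_P$, where $Y_P$ acts on the auxiliary
qubits and $\|Y_P\|\le1$. Then $\tilde L^\dn\Psi=\sum_PP^\dn\psi\otimes Y_P\Omega'$. The
numbers of strings $P$ and of indices $b$ are bounded by constants, so
\begin{equation}\label{eq:step2}
\mc W(\psi):=\sum_z\sum_{P\in\mc P(z,r_0)}\|P^\dn\psi\|^2\ge c_1\mc E .
\end{equation}
In the other direction, Cor.~\ref{cor:relative} gives $\mc W(\phi)\le C_2\,\mc E(\phi)$ for
every vector $\phi$. Neither $c_1$ nor $C_2$ depends on $s$.

\smallskip\noindent\emph{Step 3: The rate of cooling in a window.}
The vector $P^\dn\psi$ contains only energies at most $E+s-\omega_0/4\le E-\omega_0/8$. Hence
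\[
\langle\psi,\mc D_{P^\dn}(A)\psi\rangle
=\langle P^\dn\psi,(A-E)P^\dn\psi\rangle-\re\langle P^\dn\psi,P^\dn\psi'\rangle
\le-\frac{\omega_0}{8}\|P^\dn\psi\|^2+\|P^\dn\psi\|\,\|P^\dn\psi'\|.
\]
Let $\Theta=\sum_z\sum_P\mc D_{P^\dn}(A)$. Summing and using \eqref{eq:step2}, we find
\[
\langle\psi,\Theta\psi\rangle\le-\frac{\omega_0}{8}\mc W(\psi)+\sqrt{\mc W(\psi)\mc W(\psi')}
\le-\Big(\frac{\omega_0c_1}{8}-C_2s\Big)\mc E .
\]
We now fix $s=\min\{\omega_0/8,\ \omega_0c_1/(16C_2)\}$. Then
$\langle\psi,\Theta\psi\rangle\le-c\,\mc E(\psi)$ with $c=\omega_0c_1/16$, wherever the window
is centered.

\smallskip\noindent\emph{Step 4: Arbitrary vectors.}
Take a smooth real function $\zeta$ supported in $[-s,s]$ with $\int\zeta^2=1$, and put
$\nu=|\hat\zeta|^2/(2\pi)$. This is a Schwartz probability density with
$\hat\nu(\omega)=\int\zeta(\omega+y)\zeta(y)\,dy$. Comparing matrix elements by
\eqref{eq:filter}, we see that
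\[
\Theta^\nu=\int\zeta(A-E)\,\Theta\,\zeta(A-E)\,dE .
\]
For any $\phi$, Step 3 applies to each of the vectors $\zeta(A-E)\phi$, and
$\int\mc E(\zeta(A-E)\phi)\,dE=\mc E(\phi)$. Thus $\Theta^\nu\le-c\bar A$. Since
$\mc D_L(A)(\tau)=\mc D_{L(\tau)}(A)$, this is \eqref{eq:cooling}.
\end{proof}

\section{Algorithm and Convergence}\label{sec:algorithm}

We add one ancilla qubit to the system and grow a circuit gate by gate. At any moment, $\rho$
denotes the density matrix that the current circuit produces from a fixed, arbitrary initial
state. Expand $A=\sum_a\alpha_aP_a$ in Pauli strings, and put $\alpha=\sum_a|\alpha_a|$. Then
$\lambda/2\le\|A\|\le\alpha\le Cn$. The cost function is $J(\rho)=\tr(A\rho)/\alpha$.

Each site $z$ has a \emph{pool} of $M$ directions $H_1,\dots,H_M$, which are Hermitian and
satisfy $H_j^2=\id$. We treat two choices, both depending on a radius $r$.
\begin{enumerate}[(I)]
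\item\label{it:evolved} \emph{Time-evolved Pauli strings.} The pool consists of the operators
$P(\tau)\otimes\sigma$. Here $P\in\mc P(z,r)$, the matrix $\sigma\in\{\sigma^x,\sigma^y\}$
acts on the ancilla, and $\tau$ lies in the grid $\{j/G:-G^2\le j<G^2\}$ for an integer $G$.
\item\label{it:pauli} \emph{Plain Pauli strings.} The pool consists of all Pauli strings other
than the identity on $B(z,r)$ and the ancilla. Up to signs, this is the orbit of one Pauli
string under the Clifford $2$-design of these qubits.
\end{enumerate}
The algorithm proceeds in \emph{rounds} of $m$ steps, with a step size $\theta\in(0,\pi/2]$.
\begin{enumerate}
\item Append a reset of the ancilla to $\ket0$. In Case~\ref{it:evolved}, also append the free
evolution $e^{-iA\tau}$, with $\tau$ drawn uniformly from $[0,T]$ each time the circuit is run.
\item Draw a site $z$ uniformly at random.
\item Repeat $m$ times: draw $H$ uniformly from the pool of $z$, take one shot
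$\xi\in\{\pm1\}$ for the derivative of $J$ in the direction $H$, and append the gate
$e^{i\theta\xi H/2}$.
\end{enumerate}
The shot is the usual parameter-shift estimate \citep{Sweke20}. Draw a uniform sign
$\varsigma$, and an index $a$ with probability $|\alpha_a|/\alpha$. Run the current circuit
followed by $e^{-i\varsigma\pi H/4}$ and measure $P_a$. Then $\xi$ is the outcome multiplied
by $\varsigma\operatorname{sgn}\alpha_a$.

The first operation of a round does not change the cost. The steps are those of the randomly
projected gradient descent on the unitary group, with the exact directional derivative
replaced by an unbiased estimate.

\subsection{Basic Properties}

Fix a round and its site $z$. Put $\delta_j(O)=\frac i2[H_j,O]$, so that
$\|\delta_j(O)\|\le\|O\|$. The first and second derivatives of the cost are
\[
g_j=\tr\big(\rho\,\delta_j(A)\big)/\alpha,\qquad
\Gamma_{jl}=\tr\big(\rho\,\delta_l\delta_j(A)\big)/\alpha .
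\]
We write $\rho^{(k)},J^{(k)},g^{(k)},\Gamma^{(k)}$ for the values after $k$ steps of the round,
and $\langle O\rangle_k=\tr(\rho^{(k)}O)$. The \emph{Hessian} at the start of the round is the
symmetric part $S$ of $\Gamma^{(0)}$. Finally, let $\eta=\sin\theta$, and let $\E_k$ be the
expectation conditional on the history before step $k+1$.

\begin{lemma}\label{lem:step}
If step $k+1$ draws the direction $H_j$, then its shot $\xi$ has mean $g^{(k)}_j$, and every
Hermitian $O$ satisfies
\begin{equation}\label{eq:step}
\big|\langle O\rangle_{k+1}-\langle O\rangle_k+\eta\,\xi\,\langle\delta_j(O)\rangle_k\big|
\le\eta^2\|O\|.
\end{equation}
In particular,
\begin{equation}\label{eq:descent}
\E_kJ^{(k+1)}\le J^{(k)}-\frac\eta M\,|g^{(k)}|^2+\eta^2 .
\end{equation}
\end{lemma}

\begin{proof}
From $H_j^2=\id$ we get $\delta_j^3=-\delta_j$. Hence
\[
e^{i\vartheta H_j/2}\,O\,e^{-i\vartheta H_j/2}
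=O+\sin\vartheta\;\delta_j(O)+(1-\cos\vartheta)\,\delta_j^2(O).
\]
The choice $\vartheta=\varsigma\pi/2$ gives the mean of $\xi$. The choice
$\vartheta=-\theta\xi$ gives \eqref{eq:step}, because $1-\cos\theta\le\eta^2$. For
\eqref{eq:descent}, take $O=A/\alpha$ and average over $\xi$ and $j$.
\end{proof}

In Case~\ref{it:evolved} we have $g^{(0)}=0$, since all directions flip the ancilla. A descent
with exact derivatives would therefore never move. The useful information sits in the Hessian,
which is related to dissipation as in the work of \citet{ZT25}.

\begin{lemma}\label{lem:hessian}
Let $L=\sum_ac_aQ_a$ with $c_a\in\mathbb C$, where all the operators $Q_a\otimes\sigma^x$ and
$Q_a\otimes\sigma^y$ are distinct members of the pool. Then
\[
\langle\mc D_L(A)\rangle_0\ge2\alpha\,\lambda_{\min}(S)\sum_a|c_a|^2 .
\]
\end{lemma}

\begin{proof}
Let $v\in\mathbb R^M$ have the entries $\re c_a$ and $\operatorname{Im}c_a$ at these members,
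and zeros elsewhere. Then $H=\sum_jv_jH_j=L\otimes\ket1\bra0+L^*\otimes\ket0\bra1$. Since the
ancilla is in the state $\ket0$,
\[
\alpha\,v^\top Sv=-\tfrac14\langle[H,[H,A]]\rangle_0=\tfrac12\langle\mc D_L(A)\rangle_0 .
\qedhere
\]
\end{proof}

The results of Sec.~\ref{sec:landscape} now provide negative curvature at all states of
positive excess energy.

\begin{proposition}\label{prop:curvature}
There are constants $c_2,c_3\in(0,1]$ and $C_3$ with the following property. Let
$\varepsilon\in(0,1]$. In Case~\ref{it:evolved} let $r=r_0$, $G\ge C_3n^2/\varepsilon$ and
$T\ge C_3n/\varepsilon$. In Case~\ref{it:pauli} let $r\ge\ell$ and
$f(r-\ell)\le c_3\varepsilon/n^2$. If $\mc E(\rho^{(0)})\ge\varepsilon/3$, then the Hessian of
at least one site satisfies
\[
\lambda_{\min}(S)\le-\gamma,\qquad\gamma:=c_2\,\varepsilon/n^2 .
\]
\end{proposition}

\begin{proof}
\emph{Case~\ref{it:evolved}.} The state $\rho^{(0)}$ is a time average over $[0,T]$. Its
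commutator with $A$ is thus the average of a derivative, and
\begin{equation}\label{eq:stationary}
\|[A,\rho^{(0)}]\|_1\le2/T .
\end{equation}
It follows that $|\langle O(\tau)-O\rangle_0|\le2|\tau|\,\|O\|/T$ for all $O$. For
$P\in\mc P(z,r_0)$ we have $\|[A,P]\|\le C$, and hence $\|\mc D_{P^\dn}(A)\|\le C$. So
Thm.~\ref{thm:cooling} gives
\[
\sum_z\sum_{P\in\mc P(z,r_0)}\langle\mc D_{P^\dn}(A)\rangle_0\le-c\,\varepsilon/3+Cn/T .
\]
The sum has at most $Cn$ terms. If $C_3$ is large, one of them is at most $-c\varepsilon/n$.
For this $P$, approximate $P^\dn$ by the Riemann sum $L=\sum_\tau G^{-1}\varphi(\tau)P(\tau)$
over the grid. Then
\[
\|L-P^\dn\|\le\frac1G\int\big(|\varphi'|+|\varphi|\,\|[A,P]\|\big)+\int_{|\tau|>G}|\varphi|
\le\frac CG,\qquad\sum_\tau\frac{|\varphi(\tau)|}{G}\le C .
\]
If $C_3$ is large, \eqref{eq:D-lipschitz} shows that still
$\langle\mc D_L(A)\rangle_0\le-c\varepsilon/n$, with a smaller $c$. The claim follows from
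Lem.~\ref{lem:hessian} and $\alpha\le Cn$.

\emph{Case~\ref{it:pauli}.} Inequality \eqref{eq:reset} extends to mixed states by linearity.
So for some $L=L_{z,b}$, the expectation value of $\mc D_L(A)$ in
$\rho^{(0)}\otimes\ket{\Omega'}\bra{\Omega'}$ is at most $-c\varepsilon/n$. If $c_3$ is small,
\eqref{eq:D-lipschitz} gives the same bound, with a smaller $c$, for
$\tilde L=\mc T_{z,r}(L)$. Let $\ket i$ run through an orthonormal basis of the auxiliary
space, and put $L_i=\bra i\tilde L\ket{\Omega'}$. These operators act on the system qubits in
$B(z,r)$, and
\[
\sum_i\langle\mc D_{L_i}(A)\rangle_0\le-c\varepsilon/n,\qquad\sum_iL_i^*L_i\le\id .
\]
Taking the normalized trace of the second inequality, we see that the squared moduli of the
Pauli coefficients of all the $L_i$ sum to at most $1$. Now apply Lem.~\ref{lem:hessian} to
each $L_i$ and sum.
\end{proof}

\subsection{Escaping Saddle Points}

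Shot noise has two effects. By \eqref{eq:descent} it may raise the cost by $\eta^2$ per step.
It also excites the unstable directions of the Hessian. We show that the second effect exceeds
the first by any prescribed factor $K$. That noise can help variational algorithms at saddle
points was observed by \citet{Liu22}, and our proof starts with the ``improve or localize''
principle of \citet{Jin21}. A separate argument is needed because the directions need not span
a tangent space, so that $\Gamma$ need not be symmetric.

\begin{lemma}\label{lem:escape}
Let $K\in\mathbb N$ and $\gamma\in(0,1]$, and choose
\begin{equation}\label{eq:parameters}
t=\big\lceil400\sqrt{KM}/\gamma^2\big\rceil,\qquad\eta=(20Kt^2M^3)^{-2},\qquad m=tM/\eta .
\end{equation}
In Case~\ref{it:evolved} let $T\ge1/(\alpha\sqrt\eta)$. Then
$\E J^{(m)}\le J^{(0)}+m\eta^2$. If $\lambda_{\min}(S)\le-\gamma$, then
\[
\E J^{(m)}\le J^{(0)}+m\eta^2-Km\eta^2 .
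\]
\end{lemma}

\begin{proof}
Note that $m$ is an even integer. Put $W=\frac\eta M\sum_{k<m}\E|g^{(k)}|^2$. By
\eqref{eq:descent} we have $\E J^{(m)}\le J^{(0)}+m\eta^2-W$, which proves the first claim.
For the second, let $\lambda_{\min}(S)\le-\gamma$ and suppose for a contradiction that
\begin{equation}\label{eq:small-W}
W<Km\eta^2=KtM\eta .
\end{equation}

\smallskip\noindent\emph{Step 1: Expectation values hardly move.}
Let $O$ be Hermitian with $\|O\|\le1$. By Lem.~\ref{lem:step}, the increment
$\langle O\rangle_{k+1}-\langle O\rangle_k$ has three parts: a drift of modulus at most
$\eta|g^{(k)}|/\sqrt M$, a martingale difference of variance at most $\eta^2$, and a remainder
of modulus at most $\eta^2$. By the Cauchy--Schwarz inequality and \eqref{eq:small-W}, all
$k\le m$ satisfy
\begin{equation}\label{eq:localize}
\big\|\langle O\rangle_k-\langle O\rangle_0\big\|_{L^2}
\le\sqrt{\eta mW}+\eta\sqrt m+m\eta^2\le3tM\sqrt{K\eta}=:\Delta .
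\end{equation}
This applies to every entry of $g$ and of $\Gamma$.

\smallskip\noindent\emph{Step 2: The matrix $\Gamma$ stays close to $S$.}
Let $Z=\frac i2[H_l,H_j]$. The Jacobi identity gives
\[
\Gamma^{(0)}_{jl}-\Gamma^{(0)}_{lj}=\frac{i}{2\alpha}\langle[Z,A]\rangle_0 .
\]
In Case~\ref{it:evolved}, \eqref{eq:stationary} bounds the modulus of this number by
$1/(\alpha T)\le\sqrt\eta\le2\Delta$. In Case~\ref{it:pauli}, either $Z=0$, or $Z=\pm H_p$ for
some $p$, and then the number equals $\pm g_p^{(0)}$. By \eqref{eq:small-W} there is a $k<m$
with $\E|g^{(k)}|^2<KM\eta\le\Delta^2$, so \eqref{eq:localize} gives $|g_p^{(0)}|\le2\Delta$.
In both cases, every entry of $\Gamma^{(k)}-S$ therefore has $L^2$-norm at most $2\Delta$.

Let $v$ be a unit vector with $Sv=-\gamma'v$ and $\gamma'\ge\gamma$. Then
\begin{equation}\label{eq:w}
w^{(k)}:=-(\Gamma^{(k)})^\top v=\gamma'v+u^{(k)},\qquad\E|u^{(k)}|^2\le4M^2\Delta^2 .
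\end{equation}

\smallskip\noindent\emph{Step 3: The gradient grows.}
Put $y_k=v\cdot g^{(k)}$. This is the expectation value of an operator of norm at most
$\sqrt M$. If step $k+1$ draws $H_j$, then \eqref{eq:step} gives
\[
|y_{k+1}-y_k-\eta\,\xi\,w^{(k)}_j|\le\eta^2\sqrt M,\qquad
|\eta\,\xi\,w_j^{(k)}|\le\eta\sqrt M\le\sqrt\eta .
\]
Consider $F(y)=\sqrt{y^2+\eta}$. It is $1$-Lipschitz, $F\ge\sqrt\eta$, and $F''=\eta/F^3$.
Within distance $\sqrt\eta$ of $y$ we thus have $F\le2F(y)$, and so
\[
F(y+y')\ge F(y)+F'(y)\,y'+\frac{\eta\,y'^2}{16F(y)^3}\qquad\text{for }|y'|\le\sqrt\eta .
\]
Drop the index $k$ on the right-hand side and write $F=F(y_k)$. The random variable $\xi w_j$
has conditional mean $w\cdot g/M$ and conditional second moment $|w|^2/M$. By \eqref{eq:w} we
have $w\cdot g=\gamma'y+u\cdot g$ and $|w|^2\ge\gamma^2/2-|u|^2$. Hence
\[
\E_kF(y_{k+1})-F(y_k)\ge\frac\eta M\Big(\frac{\gamma y^2}{F}+\frac{\gamma^2\eta^2}{32F^3}
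-|u|\,|g|-\sqrt\eta\,|u|^2\Big)-\eta^2\sqrt M .
\]
With $x=\eta/F^2$, the first two terms in the parentheses add up to at least
\[
\frac{\gamma^2}{32}\Big(\frac{y^2}{F}+\frac{\eta^2}{F^3}\Big)
=\frac{\gamma^2}{32}\,F\,(1-x+x^2)\ge\frac{\gamma^2\sqrt\eta}{50}.
\]
Take expectations and sum over the steps. By the Cauchy--Schwarz inequality,
\eqref{eq:small-W} and \eqref{eq:w}, the negative terms contribute in total at most
\[
2M\Delta\sqrt{tW}+4tM^2\Delta^2\sqrt\eta+m\eta^2\sqrt M
\le6Kt^2M^{5/2}\eta+36Kt^3M^4\eta^{3/2}+tM^{3/2}\eta\le\sqrt\eta ,
\]
where the last inequality uses \eqref{eq:parameters}. Since $F(y_0)\ge\sqrt\eta$, we obtain
$\E F(y_k)\ge t\gamma^2\sqrt\eta/100$ for $m/2\le k\le m$. Now
$|g^{(k)}|\ge|y_k|\ge F(y_k)-\sqrt\eta$ and $t\gamma^2\ge400$. So
$\E|g^{(k)}|\ge t\gamma^2\sqrt\eta/200$ for these $k$, and
\[
W\ge\frac t2\cdot\frac{t^2\gamma^4\eta}{200^2}\ge2KtM\eta .
\]
This contradicts \eqref{eq:small-W}.
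\end{proof}

\subsection{Convergence in Polynomial Time}

We can now prove the main theorem. Expectations refer to the random directions and shots that
determine the circuit.

\begin{theorem}\label{thm:main}
Let $A$ satisfy Assumption~\ref{ass:main}, and let $\varepsilon\in(0,1]$. In either case, the
parameters of the algorithm can be chosen as functions of $n$, $\alpha$, $\varepsilon$ and the
data such that the following holds for every initial state. At the end of any round by which
at least
\[
C\,M^{16}\,(n^2/\varepsilon)^{24}\,\log(2n/\varepsilon)
\]
steps have been made in total, the state satisfies
\[
\E\,\tr(A\rho)\le E_0+\varepsilon\qquad\text{and}\qquad
\E\,\langle\Omega,\rho\,\Omega\rangle\ge1-\varepsilon/\lambda .
\]
The size of the pool is bounded as follows.
\begin{enumerate}[(I)]
\item For time-evolved Pauli strings, $r$ is constant, $M\le C(n^2/\varepsilon)^2$, and all
evolution times are polynomial in $n/\varepsilon$. Hence the number of steps is polynomial in
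$n/\varepsilon$, with an exponent that does not depend on the data.
\item For plain Pauli strings, $M\le C$ if $f$ has bounded support. If
$f(r)\le Ce^{-r^\beta/C}$ for some $\beta>0$, then
$M\le\exp\big(C_\beta\log^{D/\beta}(2n/\varepsilon)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the smallest $r$ and $G$ allowed by Prop.~\ref{prop:curvature}. The bounds on $M$ follow
by counting Pauli strings and grid points. Let $\gamma$ be as in that proposition, put
$K'=\lceil6\alpha/\varepsilon\rceil$ and $K=nK'$, and choose $t,\eta,m$ by
\eqref{eq:parameters}. In Case~\ref{it:evolved} let
$T=\max\{C_3n/\varepsilon,\,1/(\alpha\sqrt\eta)\}$. Put $\kappa=m\eta^2$, and note that
$K'\kappa\le1$.

Let $\mc E_i\in[0,2\alpha]$ be the excess energy after $i$ rounds. The reset and the free
evolution do not change it. If $\mc E_i\ge\varepsilon/3$, then by Prop.~\ref{prop:curvature}
the next round draws a site with $\lambda_{\min}(S)\le-\gamma$ with probability at least
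$1/n$. Conditionally on the first $i$ rounds, Lem.~\ref{lem:escape} therefore gives
\[
\E\,\mc E_{i+1}\le\mc E_i+\alpha\kappa-\alpha K'\kappa\,\id_{\{\mc E_i\ge\varepsilon/3\}} .
\]
The indicator is at least $(\mc E_i-\varepsilon/3)/(2\alpha)$, and
$\alpha\le K'\varepsilon/6$. Hence
\[
\E\big[\mc E_{i+1}-\tfrac23\varepsilon\big]
\le\big(1-\tfrac12K'\kappa\big)\,\E\big[\mc E_i-\tfrac23\varepsilon\big],
\qquad\text{so that}\qquad
\E\,\mc E_i\le\tfrac23\varepsilon+2\alpha\,e^{-im\eta^2/2}.
\]
This is at most $\varepsilon$ as soon as the total number of steps satisfies
$im\ge2\eta^{-2}\log(6\alpha/\varepsilon)$. By \eqref{eq:parameters},
\[
\eta^{-2}=(20Kt^2M^3)^4\le CK^8M^{16}\gamma^{-16}\le CM^{16}(n^2/\varepsilon)^{24}.
\]
The bound on the fidelity follows from \eqref{eq:gap}.
\end{proof}

\section{Application: Preparing Ground States throughout a Phase}\label{sec:application}

Thm.~\ref{thm:main} counts steps, and each step uses a single run of the circuit built so far.
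The full cost of training, including all measurements, is therefore polynomial as well.

\begin{corollary}\label{cor:algorithm}
Fix the data. There is a quantum algorithm with the following property. Given the terms $A_x$
of a Hamiltonian that satisfies Assumption~\ref{ass:main}, and given $\varepsilon\in(0,1]$, it
runs in time $\mathrm{poly}(n/\varepsilon)$ and outputs a state $\rho$ with
$\langle\Omega,\rho\,\Omega\rangle\ge1-\varepsilon$.
\end{corollary}

\begin{proof}
Use Case~\ref{it:evolved} with the initial state $\ket0$ and the accuracy
$\min\{1,\lambda\}\,\varepsilon/2$, and run the trained circuit once more to produce the
output. The gates are
\[
e^{i\vartheta P(\tau)\otimes\sigma}=e^{iA\tau}\,e^{i\vartheta P\otimes\sigma}\,e^{-iA\tau},
\]
and the middle factor acts on a constant number of qubits. Training and output together form
one classically controlled circuit with polynomially many operations. Each operation can be
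compiled to error $\varepsilon'$ with $\mathrm{poly}(n,1/\varepsilon,1/\varepsilon')$
elementary gates, for instance by the product formula of \citet{Lloyd96}. The errors add in
trace norm, so an inverse-polynomial $\varepsilon'$ suffices.
\end{proof}

If the jump operators are engineered instead of learned, the cooling takes only logarithmic
time. The next corollary gives rapid mixing without the weak-interaction hypothesis of
\citet{Zhan25}. The generator differs from theirs by using all Pauli strings of a constant
range and an average over times.

\begin{corollary}\label{cor:lindblad}
Let $A$ satisfy Assumption~\ref{ass:main}. Let $\mc L$ be the Lindbladian whose jump operators
are the $P^\dn(\tau)$ of Thm.~\ref{thm:cooling}, with $z\in\Lambda$, $P\in\mc P(z,r_0)$ and
rates $\nu(\tau)\,d\tau$. Then every state $\rho$ and every time $t\ge0$ satisfy
\[
\mc E(e^{t\mc L}\rho)\le e^{-ct}\,\mc E(\rho),\qquad
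\big\|e^{t\mc L}\rho-\ket\Omega\bra\Omega\big\|_1\le2\sqrt{2n/\lambda}\;e^{-ct/2}.
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:cooling} says that $\mc L^*(\bar A)\le-c\bar A$, which gives the first
bound. The second follows from $\mc E(\rho)\le2n$, from \eqref{eq:gap}, and from
$\|\rho-\ket\Omega\bra\Omega\|_1\le2\sqrt{1-\langle\Omega,\rho\,\Omega\rangle}$.
\end{proof}

\subsubsection*{On the Stability Hypothesis}

A spectral gap alone does not suffice, even for product ground states.

\begin{proposition}
There are $q$ and $R$ such that the following holds for $D=2$. If Cor.~\ref{cor:algorithm}
remains true when Assumption~\ref{ass:main}(b) is replaced by a unique ground state and a
spectral gap of at least $1$, then $\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{proposition}

\begin{proof}
The Cook--Levin tableau turns a Boolean formula into a two-dimensional lattice of polynomial
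size, with a bounded alphabet and one constraint of bounded range per site. Its valid
configurations correspond one-to-one to the satisfying assignments. Let $A$ count the violated
constraints. If there is exactly one satisfying assignment, then $A$ has gap at least $1$ and
its ground state is a basis vector. So Assumption~\ref{ass:main}(a) holds with a product of
bit flips as $V$. Preparing and measuring the ground state reveals the assignment. By
\citet{VV86}, finding unique satisfying assignments is $\mathsf{NP}$-hard under randomized
reductions.
\end{proof}

\section{Conclusion, Discussion, and Outlook}

A suitable distribution of directions removes the barren plateau from randomized gradient
descent on a whole class of many-body problems, without introducing artificial minima.
Stability turns the surface cost of a block reset into a small fraction of its gain
(Prop.~\ref{prop:reset}). Time evolution turns these unknown resets into known directions of
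constant range (Thm.~\ref{thm:cooling}). The ancilla makes the resulting dissipation visible as
negative curvature, which shot noise exploits (Lem.~\ref{lem:escape}).

The result has clear limitations. The exponent in Thm.~\ref{thm:main} is far too large for
practical use, and we have not tried to optimize it. The constants grow at least exponentially
with the volume of the blocks, and so they deteriorate as $\lambda\to0$. Hardware noise is not
treated. Assumption~\ref{ass:main} also excludes degenerate ground states and intrinsic
topological order.

Cor.~\ref{cor:lindblad} suggests that much of the polynomial overhead comes from learning the
jump operators one shot at a time. It would be interesting to know whether local measurements
and parallel rounds can bring the number of steps close to linear in $n$. It also remains open
whether plain Pauli rotations converge in polynomial time on the entire class.

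\appendix
\section{Some Technical Results}

The estimates below are standard; see \citet{NSY19}. We use the bound of \citet{LR72} in the
following form. There is a constant $C_4$, depending only on $D$ and $R$, such that
\begin{equation}\label{eq:LR}
\|[O(\tau),P]\|\le C_4\,|X|\,\|O\|\,e^{C_4|\tau|-d(X,y)/C_4}
\end{equation}
whenever $O$ is supported in $X$ and $P$ is a Pauli string on the site $y$.

The \emph{truncation} $\mc T_{x,r}(O)$ is the average of $POP$ over all Pauli strings $P$
supported outside $B(x,r)$, including the auxiliary qubits there. It is a contraction that
projects onto the operators supported in $B(x,r)$. Averaging over one site at a time shows
\begin{equation}\label{eq:twirl}
\|O-\mc T_{x,r}(O)\|\le\sum_{y\notin B(x,r)}\ \max_{P\text{ on }y}\|[O,P]\|.
\end{equation}

\begin{lemma}\label{lem:locality}
Let $O$ and $O'$ be $f'$-localized at $x$, and let $\varphi$ be a Schwartz function.
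\begin{enumerate}[(i)]
\item For each $r$, the operator $O-\mc T_{x,r}(O)$ has norm at most $2f'(r)$ and is
$2f'$-localized at $x$.
\item The operators $O^*$, $O+O'$, $OO'$, $[A,O]$, $VOV^*$, $V^*OV$ and $O^\varphi$ are
localized at $x$ with a decay function that depends only on $f'$, $\varphi$ and the data.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $O_r=\mc T_{x,r}(O)$.

(i) The norm bound holds because $\mc T_{x,r}$ is a contractive projection. At a radius
$r'\ge r$, approximate $O-O_r$ by $O_{r'}-O_r$. At a radius $r'<r$, approximate it by $0$.

(ii) Adjoints, sums and products are immediate. For the commutator, write
$O=O_0+\sum_{r\ge1}(O_r-O_{r-1})$. The operator $[A,O_r-O_{r-1}]$ is supported in
$B(x,r+2R)$ and has norm at most $Cr^Df'(r-1)$, which decays faster than any power.

For the remaining operators, first replace $O$ by $O_r$, at a cost proportional to $f'(r)$.
Let $P$ be a Pauli string on a site at distance $k>2r$ from $x$. There are at most $Ck^{D-1}$
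such sites. Since $V$ is $f$-local,
\[
\|[VO_rV^*,P]\|=\|[O_r,V^*PV]\|\le2\|O\|\,f(k-r-1),
\]
and likewise with $V$ and $V^*$ exchanged. For $|\tau|\le r/(2C_4^2)$, the bound \eqref{eq:LR}
gives
\[
\|[O_r(\tau),P]\|\le C_4(2r+1)^D\,\|O\|\,e^{-k/(4C_4)} .
\]
Summing over $k>2r$ and using \eqref{eq:twirl}, we see that these operators are approximated
in $B(x,2r)$ with an error that decays faster than any power of $r$. Larger times contribute
at most $\|O\|\int_{|\tau|>r/(2C_4^2)}|\varphi|$ to $O_r^\varphi$, which also decays faster
than any power.
\end{proof}

\end{document}
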